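# The Jumps of Hyperimmune-Free Degrees and the Extremes of Inferability

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An oracle may be useless to a machine that learns recursive functions, or it may allow the machine to learn all of them. Fortnow et al. [FGJ+94] call such oracles *trivial* and *omniscient*, and identify them for most standard notions of inference. Their closing table leaves five properties undetermined.

The first is triviality for Popperian inference ($PEX$), where every guess must be a total program. They found two kinds of trivial oracles: the sets recursive in the halting problem and the sets of hyperimmune-free degree. These two kinds have only the recursive sets in common, and the authors doubted that a degree-theoretic characterization exists. We give one: *an oracle is trivial for $PEX$ iff it is recursive in the jump of a hyperimmune-free set.*

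This leads to a problem of pure recursion theory. Which degrees are jumps of hyperimmune-free degrees? Every degree above $\mathbf 0'$ is a jump [Fri57], and even the jump of a minimal degree [Coo73]. For the hyperimmune-free degrees, introduced by Miller and Martin [MM68], this fails, since none of them is high. Their jumps were studied by Ng, Stephan, Yang and Yu [NSYY13], but we know of no earlier characterization. Our main theorem is the following.

> *The jumps of the nonzero hyperimmune-free degrees are exactly the jumps of the 2-generic degrees.*

No 2-generic degree is hyperimmune-free, yet the jump operator has the same range on the two classes.

We also settle conjectures of [FGJ+94] on behaviorally correct inference ($BC$). If a finite team with oracle $A$ infers every recursive function, then so does one machine with oracle $A$. Moreover, allowing a bounded number of errors does not change which oracles are trivial. Altogether, three of the five unknown properties are determined and the other two are shown to coincide.

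## 2 Definitions and Notation

### 2.1 Standard Definitions

**Notation 2.1** We identify sets with their characteristic sequences. $Y\upharpoonright n$ is the string of the first $n$ values of $Y$, $\lambda$ is the empty string, and $\preceq$ is the prefix relation. A *tree* is a set of binary strings closed under prefixes.

**Notation 2.2** $\varphi_e$ is the $e$th partial recursive function, $\Phi_e$ is its running time, and $TOT=\{e:\varphi_e\text{ is total}\}$. $M_e^{()}$ is the $e$th oracle machine, $Z'=\{e:M_e^Z(e)\downarrow\}$, and $K=\emptyset'$.

**Definition 2.3** $h$ *dominates* $f$ if $f(x)\le h(x)$ for almost all $x$. A set $B$ is *hyperimmune-free* if each total $f\le_T B$ is dominated by a recursive function.

**Definition 2.4** A set $W$ of strings is *dense along* $Y$ if each prefix of $Y$ has an extension in $W$. $Y$ *meets* $W$ if some prefix of $Y$ is in $W$. A set $G$ is *1-generic relative to $X$* if it meets every $X$-r.e. subset of $\{0,1\}^*$ that is dense along it. The cases $X=\emptyset$ and $X=K$ give the *1-generic* and *2-generic* sets.

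Generic functions are defined in the same way, using $\mathbb N^*$. The map $g\mapsto 0^{g(0)}10^{g(1)}1\cdots$ matches generic functions with generic sets of the same degree, so we use whichever is convenient.

**Notation 2.5** A *$\Pi^0_1$ class* is the class of infinite branches of a recursive tree. The classes $N_e=\{Z:e\notin Z'\}$ form an effective list of all $\Pi^0_1$ classes.

**Fact 2.6** *The following are standard (see [MM68, JS72, Joc80, Soa87]).*

i. *A hyperimmune-free set recursive in $K$ is recursive.*

ii. *If $G$ is 1-generic then $G'\equiv_T G\oplus K$.*

iii. *$K$ decides whether a $\Pi^0_1$ class is empty. The $\Pi^0_1$ classes are effectively closed under finite intersections, and under images and preimages by total recursive maps on $\{0,1\}^\omega$.*

iv. *If $M_e^Z$ is total for all $Z$ in a $\Pi^0_1$ class, then one recursive function bounds all these functions.*

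v. *Some nonempty $\Pi^0_1$ class has no recursive member. Each of its nonempty $\Pi^0_1$ subclasses is infinite.*

### 2.2 Definitions from Inductive Inference

The following notions are from [CS83, FGJ+94].

**Definition 2.7** A *learner* is an oracle machine $M^{()}$, total for every oracle, that maps finite sequences to programs. These programs do not have access to the oracle.

- $M^A$ *$BC^n$-identifies* $f$ if, for almost all $m$, the program $M^A(f\upharpoonright m)$ computes $f(x)$ for all but at most $n$ inputs $x$. We write $BC$ for $BC^0$.
- $M^A$ *$PEX$-identifies* $f$ if $M^A$ outputs only members of $TOT$ on all inputs, and its outputs on $f$ converge to one index for $f$.

**Definition 2.8** $REC$ is the class of recursive functions and $REC_{0,1}$ is the class of recursive sets. A class $S\subseteq REC$ is in $PEX[A]$ (in $BC^n[A]$) if some $M^A$ identifies all its members in the corresponding sense. It is in $[a,b]BC^n[A]$, where $1\le a\le b$, if there are $b$ learners with oracle $A$ such that each $f\in S$ is $BC^n$-identified by at least $a$ of them. We omit $[A]$ when $A=\emptyset$.

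**Notation 2.9** $\mathcal G(A)$ means that $A$ is recursive or has the degree of a 1-generic set $G\le_T K$.

**Fact 2.10** *The following are recorded in [FGJ+94].*

i. (Lemma 6.39) *$S\in PEX[A]$ iff $S\subseteq\{\varphi_{u(i)}:i\in\mathbb N\}\subseteq REC$ for some $u\le_T A$.*

ii. (Theorem 6.45) *$REC\in[a,b]BC^n[A]$ iff $REC\in[a,b]BC[A]$.*

iii. (Sections 6.2 and 7, based on [SS91, KS96]) *If $[a,b]BC^n[A]=[a,b]BC^n$ then $\mathcal G(A)$.*

## 3 Technical Summary

1) Which degrees are jumps of hyperimmune-free degrees? (Section 4)

   a) A nonrecursive set that is generic inside an r.e. tree has 1-generic degree.

   b) $X\equiv_T B'$ for a nonrecursive hyperimmune-free $B$ iff $X\equiv_T G'$ for a 2-generic $G$.

2) When are degrees trivial? (Section 5)

   a) $PEX[A]=PEX$ iff $A\le_T B'$ for a hyperimmune-free $B$ iff $A\le_T G'$ for a 2-generic $G$.

   b) $[a,b]BC^n[A]=[a,b]BC^n$ iff $\mathcal G(A)$. The forward direction is Fact 2.10.iii.

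3) When are teams omniscient? (Section 6)

   a) $REC\in[a,b]BC^n[A]$ iff $REC\in BC[A]$.

Section 5.1 uses Section 4. Sections 5.2 and 6 can be read independently.

## 4 Which Degrees are Jumps of Hyperimmune-Free Degrees?

**Theorem 4.1** *For every set $X$ the following are equivalent.*

i. *$X\equiv_T B'$ for some nonrecursive hyperimmune-free set $B$.*

ii. *$X\equiv_T G'$ for some 2-generic set $G$.*

To our knowledge $ii\Rightarrow i$ is due to [NSYY13], and we claim no novelty for it. We include a proof for completeness. The new direction has two steps. First, the jump of a hyperimmune-free set is generic inside the tree of all jumps. Second, genericity inside a tree can be converted to ordinary genericity without changing the degree.

**Definition 4.2** Let $Y$ be an infinite branch of a tree $D$. $Y$ is *$X$-generic in $D$* if it meets every $X$-r.e. set $W\subseteq D$ that is dense along it.

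**Lemma 4.3** *The tree $D=\{Z'\upharpoonright n: Z\subseteq\mathbb N,\ n\in\mathbb N\}$ is $K$-r.e. If $B$ is hyperimmune-free then $B'$ is $K$-generic in $D$.*

**Proof:** Let $C_\tau=\{Z:\tau\preceq Z'\}$. Let $C_{\tau,s}$ consist of those $Z\in C_\tau$ for which the computations $M_e^Z(e)$ with $\tau(e)=1$ halt within $s$ steps. The classes $C_{\tau,s}$ are uniformly $\Pi^0_1$, and $\tau\in D$ iff some $C_{\tau,s}$ is nonempty. Hence $D$ is $K$-r.e.

Let $W\subseteq D$ be $K$-r.e., and suppose that $B'$ does not meet $W$. Then $B$ is not in $U=\bigcup_{\tau\in W}C_\tau$. Choose a recursive $R$ with $\tau\in W\iff(\exists c)(\forall t)R(\tau,c,t)$. Then $U$ is the union of the $\Pi^0_1$ classes
$$\{Z\in C_{\tau,s}:(\forall t)R(\tau,c,t)\}.$$
Let $T_0,T_1,\ldots$ be uniformly recursive trees for these classes.

The function $i\mapsto(\mu n)[B\upharpoonright n\notin T_i]$ is total and recursive in $B$, so some recursive $h$ bounds it everywhere. The class
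$$\{Z:(\forall i)[Z\upharpoonright h(i)\notin T_i]\}$$
is $\Pi^0_1$, contains $B$, and is disjoint from $U$. Write it as $N_e$, so that $B'(e)=0$.

If some $\tau\in W$ extended $B'\upharpoonright(e+1)$, then $C_\tau$ would be a nonempty subclass of $N_e\cap U$. Hence $W$ is not dense along $B'$. ∎

The next lemma extends a result of Haught [Hau86], who showed that a nonrecursive $\Delta^0_2$ set with a $\Sigma_1$-correct approximation (a notion due to Shore) has 1-generic degree. Her setting corresponds to a tree with just one infinite branch. Here there is no restriction on the branches of the tree or on the complexity of $Y$.

**Lemma 4.4** *Let $D$ be an $X$-r.e. tree, and let $Y\not\le_T X$ be $X$-generic in $D$. Then there is a function $G$, 1-generic relative to $X$, with $G\oplus X\equiv_T Y\oplus X$.*

**Proof:** In this proof $W_0,W_1,\ldots$ lists the $X$-r.e. subsets of $\mathbb N^*$.

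Recursively in $X$, we select certain strings of $D$, called *nodes*, and arrange them by a parent–child relation. Each node $\sigma$ carries a *label* $\ell(\sigma)\in\mathbb N^*$. The function $G$ will be the union of the labels along $Y$.

A node is *open* when it is created. While it is open it has no children and its label may grow. Once it is *closed*, its label is fixed.

A closed node of depth $d$ owns $d+1$ markers. Marker $e$ reserves a string that can later be labeled so as to meet $W_e$. The markers keep moving, so that $Y$ cannot stay under an unused marker forever. We also enumerate sets $V_e\subseteq D$ that record where $W_e$ has been met. A number is *new* if it has not yet occurred in any label.

CONSTRUCTION

Start with the open node $\lambda$, of depth $0$ and with label $\lambda$. Dovetail the actions below. Any instance of (a), (b) or (c) that remains available is eventually performed. Action (d) is tried infinitely often for each pair $(e,\rho)$ with $\rho\in W_e$.

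(a) Suppose $\sigma$ is open and has depth $d$, and $d+1$ pairwise incomparable proper extensions of $\sigma$ have appeared in $D$. Place markers $0,\ldots,d$ of $\sigma$ on them, and close $\sigma$.

(b) Suppose an unspent marker is on $\alpha$, and $\alpha0$ or $\alpha1$ has appeared in $D$. Move the marker to such a string.

(c) Suppose $\sigma$ is closed, and a string $\beta$ that has appeared in $D$ is a minimal extension of $\sigma$ incomparable with the positions of all markers of $\sigma$, spent or not. If $\beta$ is not yet a child of $\sigma$, make it one, with label $\ell(\sigma)c$ for a new $c$.

(d) Given $\rho\in W_e$, let $\tau$ be the deepest node with $\ell(\tau)\preceq\rho$. If $\tau$ exists, has depth at least $e$, and has not yet served $e$, then it *serves $e$* as follows.

- If $\tau$ is open, set $\ell(\tau):=\rho$ and put $\tau$ into $V_e$.
- If $\tau$ is closed, declare its marker $e$ *spent*. Make the position of that marker a child of $\tau$, with label $\rho c$ for a new $c$, and put this child into $V_e$.

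END OF CONSTRUCTION

**Claim 1** *At every stage, each child properly extends its parent and siblings are incomparable. The same is true of their labels.*

The markers of a node stay pairwise incomparable. A string $\beta$ as in (c) stays incomparable with them, and its immediate predecessor stays a proper prefix of one of their positions. So $\beta$ stays minimal. This proves the first assertion.

For the second we use induction on stages. The inductive hypothesis implies that the nodes whose labels are prefixes of a given string lie on one branch, so the deepest node in (d) is unique. A newly created child of a node $\sigma$ gets a label $\rho c$, where $\ell(\sigma)\preceq\rho$ and no existing child of $\sigma$ has a label that is a prefix of $\rho$. Since $c$ is new, $\rho c$ is incomparable with the labels of those children. The only other change is the lengthening of the label of a childless node, which preserves the assertion.

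**Claim 2** *Every node $\sigma\preceq Y$ is eventually closed and gets a child that is a prefix of $Y$.*

$D$ contains $(Y\upharpoonright n)(1-Y(n))$ for infinitely many $n$, since otherwise an enumeration of $D$ would compute $Y$. These strings are pairwise incomparable, so $\sigma$ is eventually closed.

If a marker of $\sigma$ is spent on a prefix of $Y$, we are done. Suppose not. A marker that moves infinitely often traces an $X$-recursive sequence, which differs from $Y$. An unspent marker that stops forever is on a string with no proper extension in $D$, and such a string is not a prefix of $Y$. So from some stage on, no marker of $\sigma$ is on a prefix of $Y$. The shortest prefix of $Y$ that is incomparable with all the markers then becomes a child by (c).

By Claims 1 and 2, the nodes that are prefixes of $Y$ form an infinite branch $\sigma_0\prec\sigma_1\prec\cdots$. Let $G$ be the union of their final labels. By Claim 1, $G$ is total, and for every closed node $\sigma$,
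$$\sigma\preceq Y\iff\ell(\sigma)\preceq G.$$
Since $X$ enumerates the closed nodes with their labels, $G\oplus X\equiv_T Y\oplus X$.

**Claim 3** *$G$ is 1-generic relative to $X$.*

Suppose $W_e$ is dense along $G$. Let $d\ge e$, and choose $\rho\in W_e$ extending the final label of $\sigma_d$. Consider an attempt at (d) for $(e,\rho)$ after $\sigma_d$ is closed. The node $\tau$ found there is $\sigma_d$ or a descendant of it, and it serves $e$ either then or earlier. Thus $V_e$ contains an extension of $\sigma_d$.

Hence $V_e$ is an $X$-r.e. subset of $D$ that is dense along $Y$, and so $Y$ meets it. The label of every node in $V_e$ extends a member of $W_e$. Therefore $G$ meets $W_e$. ∎

The other direction uses forcing with $\Pi^0_1$ classes, as in [JS72].

**Lemma 4.5** *For every 2-generic function $G$ there is a nonrecursive hyperimmune-free set $B$ with $B'\equiv_T G\oplus K$.*

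**Proof:** Using $K$, we assign to each $\rho\in\mathbb N^*$ a nonempty $\Pi^0_1$ class $P_\rho$ and a binary string $j_\rho$ of length $|\rho|$ such that the following hold.

1. $P_{\rho0},P_{\rho1},\ldots$ are pairwise disjoint subclasses of $P_\rho$.
2. Every nonempty $\Pi^0_1$ subclass of $P_\rho$ intersects some $P_{\rho i}$.
3. $j_\rho\preceq Z'$ for all $Z\in P_\rho$.

Let $P_\lambda$ be as in Fact 2.6.v. Given $P_\rho$, let $L$ be its leftmost member, which is uniformly recursive in $K$. Suppose that $P_{\rho0},\ldots,P_{\rho(i-1)}$ have been defined and omit $L$. Find the least $e$ such that $N_e\cap P_\rho$ is nonempty and disjoint from all of them. Such an $e$ exists, because they all miss some neighborhood of $L$.

The class $N_e\cap P_\rho$ is infinite, so we can intersect it with a basic clopen set to get a nonempty class $Q$ that omits $L$. If $Q\cap N_{|\rho|}\neq\emptyset$, let $P_{\rho i}=Q\cap N_{|\rho|}$ and $j_{\rho i}=j_\rho0$. Otherwise let $P_{\rho i}=Q$ and $j_{\rho i}=j_\rho1$.

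Conditions 1 and 3 are clear. Condition 2 holds because the chosen numbers $e$ strictly increase with $i$.

Let $B\in\bigcap_nP_{G\upharpoonright n}$. Then $B$ is nonrecursive, and $B'\le_T G\oplus K$ by 3. Conversely, $B'$ computes $K$ and decides whether $B$ belongs to a given $\Pi^0_1$ class. So $G\le_T B'$ by 1.

Suppose $M_e^B$ is total. Take a recursive $a$ with $N_{a(x)}=\{Z:M_e^Z(x)\uparrow\}$, and let
$$W=\{\rho:(\exists x)[a(x)<|\rho|\wedge j_\rho(a(x))=0]\}.$$
$W$ is $K$-r.e. and $G$ does not meet it, so some $\rho\preceq G$ has no extension in $W$.

Suppose that $N_{a(x)}$ intersects $P_\rho$. Repeated use of 2 gives $\rho'\succeq\rho$ with $|\rho'|>a(x)$ such that $N_{a(x)}$ intersects $P_{\rho'}$. By 3, $\rho'\in W$, a contradiction. Hence $M_e^Z$ is total for all $Z\in P_\rho$, and Fact 2.6.iv gives a recursive bound on $M_e^B$. ∎

**Proof (of Theorem 4.1):** Let $B$ be nonrecursive and hyperimmune-free. By Fact 2.6.i, $B'\not\le_T K$. By Lemma 4.3, we may apply Lemma 4.4 to $Y=B'$ with oracle $K$. This gives a 2-generic $G$ with $G'\equiv_T G\oplus K\equiv_T B'$. The converse follows from Lemma 4.5 and Fact 2.6.ii. ∎

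## 5 When are Degrees Trivial?

### 5.1 $PEX[A]$

**Theorem 5.1** *For every set $A$ the following are equivalent.*

i. *$PEX[A]=PEX$.*

ii. *For every $A$-r.e. set $I\subseteq TOT$, one recursive function dominates all $\Phi_i$ with $i\in I$.*

iii. *$A\le_T B'$ for some hyperimmune-free set $B$.*

iv. *$A\le_T G'$ for some 2-generic set $G$.*

The proof consists of Theorem 4.1 and three lemmas. The first is the familiar link between enumerable classes and complexity classes.

**Lemma 5.2** *Conditions i and ii are equivalent.*

**Proof:** We use Fact 2.10.i throughout. Assume i, and let $I\subseteq TOT$ be $A$-r.e. Then $\{\Phi_i:i\in I\}\in PEX[A]=PEX$. So this class is contained in $\{\varphi_{u(k)}:k\in\mathbb N\}\subseteq REC$ for some recursive $u$. The function $h(x)=\max_{k\le x}\varphi_{u(k)}(x)$ dominates its members.

Assume ii, and let $S\subseteq\{\varphi_{u(k)}:k\in\mathbb N\}\subseteq REC$ with $u\le_T A$. Let $h$ be recursive and dominate every $\Phi_{u(k)}$. Define $f_{e,c}(x)$ to be $\varphi_e(x)$ if $\Phi_e(x)\le h(x)+c$, and $0$ otherwise. This uniformly recursive family contains $S$, so $S\in PEX$. ∎

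**Lemma 5.3** *Condition ii implies condition iii.*

**Proof:** Cut each infinite binary sequence $Z$ into consecutive blocks $Z_0,Z_1,\ldots$ with $|Z_s|=s$. We build a hyperimmune-free $B$ whose blocks converge to $A$.

A *stem of length $m$* is a possible value of $(Z_0,\ldots,Z_{m-1})$. For $m\ge n$ let
$$L(n,m)=\{Z:(\forall s\ge m)[A\upharpoonright n\preceq Z_s]\}.$$
Call a total recursive map $F:\{0,1\}^\omega\to\{0,1\}^\omega$ *stable* if
$$(\forall n)(\exists n')(\forall m'\ge n')(\exists m\ge n)\;[F(L(n',m'))\subseteq L(n,m)].$$
The identity is stable, and a composition of stable maps is stable.

For a stem $p$ of length $m\ge n$, let $R_{p,n}$ be the map that replaces the first $m$ blocks by $p$ and overwrites the first $n$ bits of each later block by $A\upharpoonright n$. This map is recursive, and its range is the set of members of $L(n,m)$ that begin with $p$. It is stable, since it maps $L(k,m')$ into $L(k,\max\{m,m'\})$.

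**Claim 1** *For every stable $F$ and every $n$, there is a stable $E$ such that the range of $F\circ E$ is contained in some $L(n,m)$.*

Take $n'$ as in the definition of stability, and let $E=R_{p,n'}$ for any stem $p$ of length $n'$.

**Claim 2** *For every stable $F$ and every $e$, there is a stable $E$ such that $M_e^B$ is total either for all $B$ in the range of $F\circ E$ or for none of them.*

Let $\tau$ be a binary string, $p$ a stem of length at least $|\tau|$, and $x\in\mathbb N$. A *$(\tau,p,x)$-witness* is a stem $q$ such that

- $q$ properly extends $p$, and all the added blocks extend $\tau$; and
- $M_e^{F(Z)}(x)$, viewed as a computation with an oracle $Z$ that begins with $q$, halts without reading beyond $q$.

Being a witness is an r.e. property. If there are $n$, $x$ and a stem $p$ of length at least $n$ with no $(A\upharpoonright n,p,x)$-witness, take $E=R_{p,n}$. Then $M_e^B(x)$ diverges throughout the range of $F\circ E$.

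Assume now that all these witnesses exist. Let $i(\tau)$ be the following program. On input $m<|\tau|$ it halts at once. On input $m\ge|\tau|$ it searches for a $(\tau,p,x)$-witness for each stem $p$ of length $m$ and each $x\le m$, and outputs the table of these witnesses.

The set $\{i(\tau):\tau\preceq A\}$ is an $A$-r.e. subset of $TOT$. By condition ii, some recursive $h$ dominates $\Phi_{i(\tau)}$ for every $\tau\preceq A$. We may assume that $\Phi_{i(\lambda)}\le h$ everywhere.

We define $E(Z)$ as the union of stems $p_0\prec p_1\prec\cdots$, where $p_0$ is empty. Suppose $p_x$ has been defined and has length $m\ge x$. Let $\tau$ be the longest prefix of $Z_m$ with $\Phi_{i(\tau)}(m)\le h(m)$. Let $p_{x+1}$ be the $(\tau,p_x,x)$-witness in the table $\varphi_{i(\tau)}(m)$. Then $E$ is total recursive, and $M_e^{F(E(Z))}$ is total for every $Z$.

It remains to show that $E$ is stable. Given $m'\ge n$, choose $x\ge m'$ such that $\Phi_{i(A\upharpoonright n)}(m)\le h(m)$ for all $m\ge x$. If $Z\in L(n,m')$, then every string $\tau$ chosen from step $x$ on extends $A\upharpoonright n$. Hence so does every block of $E(Z)$ beyond $p_x$. Each step has finitely many possible outcomes, so the length of $p_x$ has a bound $m''$ that is independent of $Z$. Thus $E(L(n,m'))\subseteq L(n,m'')$. This proves Claim 2.

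Let $F_0$ be the identity and let $F_{k+1}=F_k\circ E_k$, where the maps $E_k$ are chosen by applying Claim 1 for every $n$ and Claim 2 for every $e$ in turn. The ranges of the $F_k$ form a decreasing sequence of nonempty $\Pi^0_1$ classes. Let $B$ belong to all of them.

By Claim 1 the blocks of $B$ converge to $A$, so $A\le_T B'$ by the Limit Lemma. By Claim 2 and Fact 2.6.iv, $B$ is hyperimmune-free. ∎

**Lemma 5.4** *Condition iv implies condition ii.*

**Proof:** Let $A\le_T G\oplus K$ with $G$ 2-generic, and let $I\subseteq TOT$ be $A$-r.e. Fix an enumeration of $I$ from $G\oplus K$. Let $I^\sigma$ be the set enumerated when queries to $G$ are answered by the finite string $\sigma$.

The complement of $TOT$ is $K$-r.e., so $W=\{\sigma:I^\sigma\not\subseteq TOT\}$ is $K$-r.e. Since $G$ does not meet $W$, some $\sigma\preceq G$ has no extension in $W$. Then $J=\bigcup_{\tau\succeq\sigma}I^\tau$ is $K$-r.e. and $I\subseteq J\subseteq TOT$.

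Choose a recursive $R$ with $i\in J\iff(\exists c)(\forall s)R(i,c,s)$, and let
$$h(x)=(\mu t)(\forall i,c\le x)\,[\Phi_i(x)\le t\ \vee\ (\exists s\le t)\neg R(i,c,s)].$$
Since $J\subseteq TOT$, $h$ is total. It dominates $\Phi_i$ for every $i\in J$. ∎

**Proof (of Theorem 5.1):** Only $iii\Rightarrow iv$ remains. If $B$ is nonrecursive, apply Theorem 4.1. If $B$ is recursive, then $A\le_T K\le_T G'$ for any 2-generic $G$. ∎

**Note 5.5** Chong and Downey [CD90] characterized the sets recursive in a 1-generic set by a covering property. Its relativization to $K$ is closely related to condition ii and offers another route to condition iv. Our proof does not use it.

### 5.2 $BC^n[A]$

For $n=0$, [FGJ+94] removes a generic oracle by amalgamating all the guesses that the learner might make. When $n>0$, the errors of those guesses can add up. We avoid this by giving a program credit for the errors it has already made on the data, since these limit the errors it can still make.

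**Lemma 5.6** *If $G\le_T K$ is 1-generic then $BC^n[G]=BC^n$.*

**Proof:** Let $M^G$ $BC^n$-identify $S$, and let $G_0,G_1,\ldots$ be a recursive approximation to $G$. We describe a learner that has no oracle.

INFERENCE-ALGORITHM

On input $f\upharpoonright m$, let $I_m$ be the r.e. set of programs $M^{G_s}(f\upharpoonright j)$ with $j\le m\le s$, omitting those that are seen within $m$ steps to contradict $f\upharpoonright m$ at more than $n$ places. Output a program for the following function $\psi$.

1) For $x<m$, let $\psi(x)=f(x)$.

2) For $x\ge m$, first compute $\psi$ below $x$. Then search for $p\in I_m$ and $t$ such that $\varphi_p$ halts on all of $[m,x]$ within $t$ steps and
$$|\{y\in[m,x):\varphi_p(y)\ne\psi(y)\}|\ \le\ |\{y<m:\Phi_p(y)\le t\wedge\varphi_p(y)\ne f(y)\}|.$$
Let $\psi(x)=\varphi_p(x)$ for the first $p$ found.

END OF INFERENCE-ALGORITHM

Fix $f\in S$. Write $p_j=M^G(f\upharpoonright j)$ and $Err(p)=\{x:\varphi_p(x)\downarrow\ne f(x)\}$. Let $r=\limsup_j|Err(p_j)|$, so that $r\le n$. Choose $j_0$ such that for all $j\ge j_0$ we have $|Err(p_j)|\le r$ and $p_j$ computes $f$ almost everywhere. Choose $j_1\ge j_0$ with $|Err(p_{j_1})|=r$.

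The set of strings $\tau$ such that, for some $j\ge j_0$, $M^\tau(f\upharpoonright j)$ outputs a program $p$ with $|Err(p)|>r$ is r.e. $G$ does not meet it, so some $\sigma\preceq G$ has no extension in it. For all sufficiently large $m\ge j_1$ the following hold.

- For all $s\ge m$, we have $\sigma\preceq G_s$, and $M^{G_s}(f\upharpoonright j)=p_j$ for all $j\le j_1$.
- $p_{j_1}$ computes $f(x)$ for all $x\ge m$.
- For each $j<j_0$, either $Err(p_j)\subseteq[0,m)$ or $p_j\notin I_m$.

Fix such an $m$. Then $p_{j_1}\in I_m$, and every $p\in I_m$ satisfies $|Err(p)|\le r$ or $Err(p)\subseteq[0,m)$. We show by induction on $x\ge m$ that $\psi$ is defined below $x$ and makes at most $r$ errors there. This is clear for $x=m$.

Assume it for $x$. The search at $x$ ends, because $p_{j_1}$ qualifies: for this program the left side of the inequality is at most $r$, and the right side reaches $r$. Let $p$ be the program found. If $Err(p)\subseteq[0,m)$ then $\psi(x)$ is correct. Otherwise $|Err(p)|\le r$. Every error of $\psi$ on $[m,x]$ is either a disagreement with $\varphi_p$ or an error of $\varphi_p$. So the number of errors is at most
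$$|Err(p)\cap[0,m)|+|Err(p)\cap[m,x]|\le r.$$
Hence $\psi$ is total and differs from $f$ in at most $n$ places. ∎

**Theorem 5.7** *For all $a,b,n$, $[a,b]BC^n[A]=[a,b]BC^n$ iff $\mathcal G(A)$.*

**Proof:** Assume $\mathcal G(A)$. If $A$ is recursive there is nothing to prove. Otherwise apply Lemma 5.6 to each member of the team. The other direction is Fact 2.10.iii. ∎

## 6 When are Teams Omniscient?

**Theorem 6.1** *For all $A,a,b,n$, $REC\in[a,b]BC^n[A]$ iff $REC\in BC[A]$.*

The corresponding results for $EX$ and for finitely many queries were obtained in [FGJ+94] by identifying the omniscient oracles. Here we merge the members of the team directly. We first restate $BC$-inference in terms of isolated branches, in the spirit of Merkle and Stephan [MS04].

**Definition 6.2** An *$A$-array* is a family of unrelativized $\Pi^0_1$ classes $P_{k,j}$, with $P_{k,j+1}\subseteq P_{k,j}$, whose indices are computed from $k,j$ with oracle $A$. We call $k$ the *row*. The array

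- *covers* $Y$ if $(\exists k)(\forall j)[Y\in P_{k,j}]$;
- *isolates* $Y$ if $(\forall k)(\exists j)[Y\text{ is not a limit point of }P_{k,j}]$;
- *captures* $Y$ if it both covers and isolates $Y$.

Since the classes are closed, an array that does not cover $Y$ isolates $Y$.

**Lemma 6.3** *A class $S\subseteq REC_{0,1}$ is in $BC[A]$ iff some $A$-array captures all its members.*

**Proof:** Given a learner $M^A$, let $Q_m$ be the class of sets $Z$ such that the program $M^A(Z\upharpoonright m)$ never outputs a value that contradicts $Z$. This is a $\Pi^0_1$ class, and $A$ computes an index for it from $m$. Let $P_{k,j}=Q_k\cap\cdots\cap Q_{k+j}$. If $M^A$ identifies $Y$, then for almost all $m$, $Y$ is the unique member of $Q_m$ extending $Y\upharpoonright m$. So the array captures $Y$.

Conversely, given an array, use $A$ to find recursive trees $T_{k,j}$ for $P_{k,j}$ with $T_{k,j+1}\subseteq T_{k,j}$. On input $\sigma$ of length $m$, find the least $k\le m$ with $\sigma\in T_{k,m}$. (If there is none, output any program.) Output the following program. On input $x$, it looks for a level above $\max\{x,m\}$ at which $\sigma$ has extensions in $T_{k,m}$ and they all have the same value at $x$. It then returns that value.

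Suppose $Y$ is captured, and let $k$ be the least row that covers it. For large $m$ the learner selects this $k$ on input $Y\upharpoonright m$, and $Y$ is the only member of $P_{k,m}$ extending $Y\upharpoonright m$. By König's Lemma the program computes $Y$. ∎

**Definition 6.4** An *embedding* is a total recursive one-to-one map from $\{0,1\}^\omega$ to itself.

The next lemma is the main step. It shows that an array which isolates every recursive set need only cover one recursive point in each effective copy of Cantor space.

**Lemma 6.5** *Suppose an $A$-array $P$ isolates every recursive set, and that for every embedding $E$ it covers $E(Z)$ for some recursive $Z$. Then some $A$-array captures every recursive set.*

**Proof:** Let $R_e$ be the set of those values $x+\Phi_e(0)+\cdots+\Phi_e(x)$ that are defined. $R_e$ is recursive uniformly in $e$, and it is infinite iff $\varphi_e$ is total. Consider the $\Pi^0_1$ classes
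$$U_e=\{Z:(\forall x)[\varphi_e(x)\downarrow\ \Rightarrow Z(x)=\varphi_e(x)]\},\qquad V_e=\{Z:Z\subseteq R_e\}.$$
If $\varphi_e$ is total, then $U_e\subseteq\{\varphi_e\}$ and $V_e$ is the range of an embedding. If $\varphi_e$ is not total, then $V_e$ is a finite class of finite sets. In either case, one of $U_e$ and $V_e$ is a finite class of recursive sets.

Define an $A$-array by
$$Q_{\langle e,k,l\rangle,j}=\{Y:(\exists Z\in U_e)[Y\oplus Z\in P_{k,j}]\ \wedge\ (\exists Z\in V_e)[Y\oplus Z\in P_{l,j}]\}.$$
These classes are $\Pi^0_1$ by Fact 2.6.iii. Let $Y$ be recursive.

*$Q$ covers $Y$.* The hypothesis, applied to $Z\mapsto Y\oplus Z$, gives a recursive set $\varphi_e$ such that some row $k$ of $P$ covers $Y\oplus\varphi_e$. Let $E$ be an embedding with range $V_e$. The hypothesis, applied to $Z\mapsto Y\oplus E(Z)$, gives a member of $V_e$ whose join with $Y$ is covered by some row $l$. Then row $\langle e,k,l\rangle$ of $Q$ covers $Y$.

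*$Q$ isolates $Y$.* Fix any row $\langle e,k,l\rangle$. Suppose $U_e$ is a finite class of recursive sets. Choose $j$ such that no $Y\oplus Z$ with $Z\in U_e$ is a limit point of $P_{k,j}$. If distinct members of $Q_{\langle e,k,l\rangle,j}$ converged to $Y$, infinitely many of them would share a witness $Z\in U_e$. Then $Y\oplus Z$ would be a limit point of $P_{k,j}$, a contradiction. The argument for $V_e$ is the same, with $l$ in place of $k$. ∎

As in Section 6.1.4 of [FGJ+94], we now shrink a team by passing to a copy of Cantor space.

**Lemma 6.6** *Let $b\ge2$. If there are $b$ $A$-arrays such that each recursive set is captured by one of them, then there are $b-1$ such arrays.*

**Proof:** Let the arrays be $P^1,\ldots,P^b$. For nonempty $I\subseteq\{1,\ldots,b\}$, let $P^I$ have one row for each tuple $(k_i)_{i\in I}$, with entries $\bigcap_{i\in I}P^i_{k_i,j}$. Then $P^I$ covers $Y$ iff every $P^i$ with $i\in I$ does, and $P^I$ isolates $Y$ if some $P^i$ with $i\in I$ does.

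In particular $P^{\{1,\ldots,b\}}$ isolates every recursive set. If it satisfies the other hypothesis of Lemma 6.5, a single array suffices. Otherwise there is an embedding $E$ such that, for recursive $Y$, $E(Y)$ is never covered by all $b$ arrays.

Replace every class by its preimage under $E$. The new $P^i$ covers $Y$ iff the old one covers $E(Y)$. Since $E$ is continuous and one-to-one, the new $P^i$ isolates $Y$ if the old one isolates $E(Y)$. Hence we may assume that each recursive set is captured by one of the arrays and covered by at most $b-1$ of them.

For $1\le t\le b-1$, let $Q^t$ consist of all rows of all the arrays $P^I$ with $|I|=t$. Given a recursive $Y$, let $J=\{i:P^i\text{ covers }Y\}$ and $t=|J|$. Then $1\le t\le b-1$ and $P^J$ captures $Y$. Any other $I$ of size $t$ contains some $i\notin J$, so $P^I$ isolates $Y$. Therefore $Q^t$ captures $Y$. ∎

**Proof (of Theorem 6.1):** Assume $REC\in[a,b]BC^n[A]$. By Fact 2.10.ii, $REC_{0,1}$ is a union of $b$ classes in $BC[A]$. By Lemma 6.3 and repeated use of Lemma 6.6, $REC_{0,1}\in BC[A]$. To infer any $f\in REC$, infer the set $0^{f(0)}10^{f(1)}1\cdots$ and translate the programs back. The converse is immediate. ∎

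## 7 Conclusions and Open Problems

The table shows what is now known about the five undetermined entries of [FGJ+94, Section 7].

| Entry | Property | Holds iff |
|---|---|---|
| $U_1$ | $PEX[A]=PEX$ | $A\le_T B'$ for a hyperimmune-free $B$; equivalently, $A\le_T G'$ for a 2-generic $G$ |
| $U_3$ | $BC^n[A]=BC^n$ | $\mathcal G(A)$ |
| $U_4$ | $[a,b]BC^n[A]=[a,b]BC^n$ | $\mathcal G(A)$ |
| $U_5$ | $REC\in[a,b]BC^n[A]$ | $REC\in BC[A]$, which is entry $U_2$ |

This proves conjectures i, ii and iii of that paper. (In conjecture iii we read the final $BC$ as $BC^n$.) We leave two questions.

i. Is there a degree-theoretic description of $U_2$ for arbitrary oracles? Theorem 6.1 shows that teams and errors do not affect the answer, but does not supply one.

ii. Can Theorem 5.1 be extended to a description of when $PEX[A]\subseteq PEX[B]$?
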